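# Exact stability limits for multitask diffusion with common latent representations over time-varying networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents whose tasks share a latent component can cooperate by averaging that component alone. Chen, Richard and Sayed proved that this strategy is stable in the mean for $0<\mu<2/\lambda_{\max}$ when the combination matrix is fixed and doubly stochastic. This work allows any sequence of left-stochastic matrices. It gives a necessary and sufficient condition for stability, uniformly over all such networks, and evaluates it from the extreme eigenvalues of the input covariances. With at least two common coordinates and one node-specific coordinate, a safe step-size exists if and only if the eigenvalue spread $\kappa$ is below $(11+5\sqrt5)/2\approx11.09$. With more node-specific coordinates, the threshold lies between $10.8$ and this value. For large $\kappa$, the tolerable fluctuation in the influence of the agents is of order exactly $\kappa^{-1/2}$, and the original theorem is recovered when there is no fluctuation. The same thresholds govern mean-square stability at small step-sizes.

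## I. Introduction

Adaptive networks learn from streaming data by alternating local updates with exchanges between neighbors. In a single-task network, every agent seeks the same vector. In a multitask network, the vectors differ but are related. The relation studied by Chen, Richard and Sayed [1] is that all tasks have the same projection onto a known subspace. Their algorithms perform an LMS step and then average the estimates in that subspace only.

The stability of single-task diffusion does not depend on the topology. If each agent is stable in the mean, so is the network, for every left-stochastic combination matrix [2], [3]. The block maximum norm argument behind this fact also allows the matrix to change with time.

Less is known when only part of the estimate is averaged. Theorems 1 and 2 of [1] establish the range $0<\mu<2/\lambda_{\max}$ for a fixed doubly stochastic matrix. A mean stability condition for fixed stochastic weights is stated in [4] for a model with global and local parameters. Coupled diffusion with fixed left-stochastic weights is analyzed in [5], and general subspace constraints in [6], [7], again for fixed weights and small step-sizes. The multitask analysis in [8] admits random weights with time-invariant statistics. Recent work on time-varying directed graphs [9], [10] concerns a single task. These results do not say which step-sizes remain safe for the algorithms of [1] when links come and go, even under the uniform averaging rule used in the experiments of [1].

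This paper answers that question. Its contributions are the following:

- For any compact family of input covariances, we find the exact range of step-sizes that is uniformly stable over all left-stochastic sequences (Theorem 1).
- We evaluate this range from eigenvalue bounds alone (Theorem 2). This yields a variational formula, a closed form for one common coordinate, and the critical spread $\varphi^5$, where $\varphi=(1+\sqrt5)/2$. Above that spread, divergence can occur at every step-size, even with uniform weights on connected undirected graphs.
- For arbitrary $\kappa$, we extend Theorems 1 and 2 of [1] to sequences in which the influence of each agent fluctuates by $O(\kappa^{-1/2})$, and we show that this order is optimal (Theorem 3).
- We derive mean-square bounds without discarding higher-order terms in $\mu$ (Theorem 4).

Several tools are borrowed. Proving a gain condition necessary by an adversarial schedule goes back to asynchronous iterations [11] and $\ell_1$ robust control [12]. Invariant convex bodies and extremal norms come from the theory of the joint spectral radius [13], [14]. Our extremal covariances have the two-subspace form of [15]. Absolute probability sequences serve as Lyapunov weights in [16], and the small-step limit of condition (14) below is the Jordan product condition of [17]. The strong effect of fluctuating degrees on uniform averaging is known from [18].

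Section II describes the model. Section III introduces the gain that decides stability, and Section IV proves the theorems. Section V gives examples, and Section VI concludes.

**Notation.** The symbol $^*$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. For a block vector, $\|v\|_\infty=\max_k\|v_k\|$, and the induced norm is written in the same way. For a measure $\nu$, we put $\|f\|_\nu^2=\int|f|^2d\nu$. A left-stochastic matrix is nonnegative with unit column sums. Data are complex, and all arguments also apply to real data.

## II. Multitask estimation over time-varying networks

### A. Data model and algorithms

Each of $N$ agents observes
$$d_k(n)=x_{k,n}w_k^o+z_k(n),$$
where $x_{k,n}$ is a row vector of length $L$. Let $P$ be the orthogonal projector onto the common subspace, of dimension $1\le M<L$. Put $P_\perp=I-P$ and $K=L-M$. The vector $Pw_k^o$ is the same for all $k$.

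**Assumption 1 (Independent data).** The regressors and noises are mutually independent and zero-mean, with laws that do not depend on $n$. The covariances $R_k=\mathbb E\,x_{k,n}^*x_{k,n}$ are positive definite, and the noise variances $\sigma_{z,k}^2$ are finite.

Given deterministic initial estimates and deterministic left-stochastic matrices $A_n=[a_{\ell k}(n)]$, the agents run
$$
\begin{aligned}
\psi_{k,n}&=(I-\mu\eta P_\perp)w_{k,n-1}+\mu Sx_{k,n}^*\,[d_k(n)-x_{k,n}w_{k,n-1}],\\
w_{k,n}&=\sum_\ell a_{\ell k}(n)P\psi_{\ell,n}+P_\perp\psi_{k,n}.
\end{aligned}\tag{1}
$$
Here $\eta\ge0$, and $S>0$ commutes with $P$. Algorithm 1 of [1] has $\eta=0$ and $S=\Theta\Theta^*+\Theta_\perp\Theta_\perp^*$, where $\Theta,\Theta_\perp$ are bases of the two subspaces. Algorithm 2 has $S=I$. Define
$$H_k=S^{1/2}R_kS^{1/2}+\eta P_\perp .$$
Replacing $w$ by $S^{-1/2}w$ and $x$ by $xS^{1/2}$ reduces (1) to the case $S=I$. We adopt these variables, with orthonormal coordinates in which $P=\mathrm{diag}\{I_M,0\}$. All counterexamples below are realized by $\eta=0$ and $R_k=H_k$.

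Let $0<\lambda_-<\lambda_+$ bound the spectra of the $H_k$, and put $\kappa=\lambda_+/\lambda_-$. Throughout, we assume
$$0<\mu<2/\lambda_+ .\tag{2}$$
This is the range of [1]. Outside it, an isolated agent with eigenvalue $\lambda_+$ already fails to be stable. We write
$$\alpha=1-\mu\lambda_+,\qquad\beta=1-\mu\lambda_-,\qquad b=\max\{|\alpha|,|\beta|\}<1 .$$

### B. Weight error recursion

Put $W_n=A_n^\top\otimes P+I_N\otimes P_\perp$ and $\mathcal B=\mathrm{diag}\{I-\mu H_k\}$, and note that $\|W_n\|_\infty\le\sqrt2$. The error $v_n=\mathrm{col}\{w_k^o-w_{k,n}\}$ satisfies
$$v_n=W_n\mathcal Bv_{n-1}-\mu W_ns_n+r,\tag{3}$$
where
$$s_{k,n}=(x_{k,n}^*x_{k,n}-R_k)v_{k,n-1}+x_{k,n}^*z_k(n),\qquad r=\mu\eta\,\mathrm{col}\{P_\perp w_k^o\}.$$
Since $\mathbb Es_n=0$, the mean error is governed by $\Phi(n,j)=W_n\mathcal B\cdots W_{j+1}\mathcal B$. A network is *stable in the mean* if, for some $C$ and some $\theta<1$,
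$$\|\Phi(n,j)\|_\infty\le C\theta^{n-j}\qquad(n\ge j\ge0).\tag{4}$$
The mean error is then bounded, and it tends to zero if $\eta=0$. A class of networks is *uniformly stable* if one pair $(C,\theta)$ serves all its members.

We say that a network *diverges* if $A_n$ has some period $Q$ and $\Phi(Q,0)$ has spectral radius above one. Its mean error then grows exponentially for almost every initialization.

## III. Gain of the node-specific dynamics

### A. General families of covariances

Let $\mathcal H$ be a nonempty compact set of Hermitian matrices with spectra in $[\lambda_-,\lambda_+]$. For $H\in\mathcal H$, partition $B=I-\mu H$ into blocks, with index 1 for the common coordinates and index 2 for the others. Write $v_{k,n}=\mathrm{col}\{u_{k,n},\xi_{k,n}\}$. With $H=H_k$, the recursion $v_n=W_n\mathcal Bv_{n-1}$ reads
$$
\begin{aligned}
\hat u_{k,n}&=B_{11}u_{k,n-1}+B_{12}\xi_{k,n-1},\\
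\xi_{k,n}&=B_{21}u_{k,n-1}+B_{22}\xi_{k,n-1},\\
u_{k,n}&=\textstyle\sum_\ell a_{\ell k}(n)\hat u_{\ell,n}.
\end{aligned}\tag{5}
$$
Each agent is thus a filter from the values $u$ that it receives to the values $\hat u$ that it transmits. Its impulse response is
$$G_0=B_{11},\qquad G_t=B_{12}B_{22}^{t-1}B_{21}\quad(t\ge1).$$
These matrices are Hermitian, and $\|G_t\|\le b^{t+1}$.

Call a nonempty compact convex subset of $\mathbb C^M$ a *disk* if it is invariant under multiplication by scalars of modulus one. Disks with nonempty interior are the unit balls of norms. For $\theta>b$, define
$$\mathcal G_\theta(D)=\overline{\mathrm{conv}}\Big\{\sum_{t\ge0}\theta^{-t-1}G_t(H)u_t:\ H\in\mathcal H,\ u_t\in D\Big\},\qquad\mathcal G=\mathcal G_1 .$$
This map on disks is monotone and positively homogeneous. It is continuous in $(D,\theta,\mu)$ for the Hausdorff metric. The *gain* of $\mathcal H$ is
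$$\gamma(\mu)=\inf\{g>0:\ \mathcal G(D)\subset gD\text{ for some disk }D\text{ with nonempty interior}\}.$$

**Lemma 1.**

(a) The function $(\gamma(\mu)-1)/\mu$ is nondecreasing. The step-sizes in (2) with $\gamma(\mu)<1$ form an interval $(0,\mu^\star)$, where possibly $\mu^\star=0$.

(b) If $\gamma>0$, some disk $D\ne\{0\}$ satisfies $\mathcal G(D)=\gamma D$.

(c) If $\mathcal H$ is invariant under conjugation by $\mathrm{diag}\{U,I_K\}$ for every unitary $U$, then
$$\gamma(\mu)=\max_{H\in\mathcal H}\ \max_{\|y\|=1}\ \sum_{t\ge0}\|G_t(H)y\| .\tag{6}$$

The proof is in Appendix A.

### B. Covariances with prescribed eigenvalue bounds

The next lemma replaces the pair $(H,y)$ in (6) by a measure on an interval. Put
$$\tilde\lambda=\lambda_-+\lambda_+-\lambda,\qquad h(\lambda)=(\lambda-\lambda_-)(\lambda_+-\lambda).$$
Let $\mathcal P_K$ be the set of probability measures on $[\lambda_-,\lambda_+]$ supported on the endpoints and at most $K$ interior points.

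**Lemma 2.** Let $\lambda_-I\le H\le\lambda_+I$ and $\|y\|=1$. There is $\nu\in\mathcal P_K$ such that, for every real function $f$,
$$y^*H_{11}y=\int\tilde\lambda\,d\nu,\qquad\|H_{11}y\|\le\|\tilde\lambda\|_\nu,\qquad\|H_{12}f(H_{22})H_{21}y\|\le\|hf\|_\nu .\tag{7}$$
Conversely, if $\nu\in\mathcal P_K$ has fewer than $M$ interior atoms and charges at most one endpoint, then some such pair $(H,y)$ gives equality throughout (7).

The proof is in Appendix B.

## IV. Stability and performance analyses

### A. Mean weight behavior under arbitrary combination matrices

**Theorem 1 (Stability in the mean).** Consider all networks, of any size, with $H_k\in\mathcal H$ and arbitrary left-stochastic matrices $A_n$. This class is uniformly stable if and only if $\gamma(\mu)<1$, that is,
$$0<\mu<\mu^\star .$$
If $\gamma(\mu)>1$, some network in the class diverges. It can be chosen so that, at every instant, the graph is connected and undirected and each agent gives equal weights to itself and its neighbors.

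*Proof.* **Sufficiency.** Let $\gamma<1$. By continuity, there are $\theta\in(b,1)$, $g<1$ and a norm $|\cdot|$ whose unit ball satisfies $\mathcal G_\theta(D)\subset gD$. Iterating (5) gives
$$\hat u_{k,n}=\sum_{t=0}^{n-1}G_t(H_k)u_{k,n-1-t}+B_{12}B_{22}^{n-1}\xi_{k,0}.$$
Put $m_n=\theta^{-n}\max_k|u_{k,n}|$. The combination step takes convex combinations, so
$$m_n\le g\max_{i<n}m_i+c\|v_0\|_\infty ,$$
where $c$ depends only on the norm. By induction, $m_n\le\max\{m_0,\ c\|v_0\|_\infty/(1-g)\}$. Since $\|B_{22}\|\le b<\theta$, the second line of (5) then bounds $\|\xi_{k,n}\|$ by a constant times $\theta^n\|v_0\|_\infty$. The constants depend neither on the network nor on the starting time, which proves (4).

**Necessity.** Let $\gamma\ge1$, and take $D$ from Lemma 1(b). Its span $V$ is invariant under every $G_t(H)$, because $G_t(H)D\subset\gamma D$. Let $E$ be the Euclidean unit ball of $V$. Call $\theta>b$ *attainable* if
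$$D+2\varepsilon E\subset\mathcal G_\theta(D)\quad\text{for some }\varepsilon>0.$$
Every $\theta\in(b,1)$ is attainable, since $\mathcal G_\theta(D)\supset\theta^{-1}\gamma D$ and $D$ is a neighborhood of $0$ in $V$. If $\gamma>1$, some $\theta>1$ is attainable by continuity. For each attainable $\theta$, we construct a network of some period $Q$ for which $\Phi(Q,0)$ has the eigenvalue $\theta^Q$. This excludes uniform stability, and it gives divergence when $\gamma>1$.

Choose a finite $\varepsilon$-net of the sums defining $\mathcal G_\theta(D)$, say
$$\zeta_j=\sum_t\theta^{-t-1}G_t(H^j)u^j_t,\qquad H^j\in\mathcal H,\quad u^j_t\in D,\quad1\le j\le J .$$
Comparing support functions shows that $\mathrm{conv}\{\zeta_j\}\supset D+\varepsilon E$.

For $Q\ge2$, let $\bar u^j_t$ be the $Q$-periodic sequence with $\bar u^j_t=u^j_t$ for $0\le t\le Q-2$ and $\bar u^j_{Q-1}=\bar\zeta_j$, where
$$\bar\zeta_j=\sum_t\theta^{-t-1}G_t(H^j)\bar u^j_t .\tag{8}$$
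This is a linear equation for $\bar\zeta_j\in V$. The coefficient of $\bar\zeta_j$ on the right has norm at most $\sum_{t\ge Q-1}(b/\theta)^{t+1}$. Hence (8) is solvable for large $Q$, and $\bar\zeta_j\to\zeta_j$. Fix $Q$ so large that $D\subset\mathrm{conv}\{\bar\zeta_j\}$.

Take one agent $k=(j,i)$, with matrix $H^j$, for each $j$ and each residue $i$ modulo $Q$. For $n\in\mathbb Z$, set
$$u_{k,n}=\bar u^j_{i-1-n},\qquad\xi_{k,n}=\sum_{t\ge0}\theta^{-t-1}B_{22}^tB_{21}u_{k,n-1-t}.$$
These periodic sequences satisfy the second line of (5) with $B/\theta$ in place of $B$. The first line, with the same replacement, gives $\hat u_{k,n}=\bar\zeta_j$ whenever $n\equiv i$.

Call the agents with $i\equiv n$ the *leaders* at time $n$, and the others *followers*. A leader has $u_{k,n}=\bar\zeta_j=\hat u_{k,n}$, so it keeps its own value. A follower has $u_{k,n}\in D$, which is a convex combination of the leaders' values. This defines $Q$-periodic left-stochastic matrices for which the third line of (5) holds. The periodic solution is nonzero because $D\neq\{0\}$. Therefore $\Phi(Q,0)$ has the eigenvalue $\theta^Q$.

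**Equal weights.** Suppose that $\theta>1$, and replace each agent by $T$ copies, with $T$ large. At time $n$, make the copies of each leader a clique. Join the copies of follower $k$ to those of leader $\ell$ by a regular bipartite graph of degree $1+\lfloor\sqrt T\,a_{\ell k}(n)\rfloor$. The resulting undirected graph is connected.

States that agree on copies form an invariant subspace. On it, equal weights act through a left-stochastic matrix that tends to $A_n$ as $T\to\infty$. Indeed, a leader gives weight $T/(T+O(\sqrt T))$ to its own copies, and follower $k$ gives weight $a_{\ell k}(n)+O(T^{-1/2})$ to the copies of $\ell$. The spectral radius is continuous, so the enlarged network diverges for large $T$. ∎

We now compute $\mu^\star$ when, as in [1], the step-size is chosen from eigenvalue bounds.

**Theorem 2 (Step-size limit from eigenvalue bounds).** Let $\mathcal H=\{H:\lambda_-I\le H\le\lambda_+I\}$.

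(a) In all dimensions,
$$\gamma(\mu)\le\max_{\nu\in\mathcal P_K}\Big\{\|1-\mu\tilde\lambda\|_\nu+\mu^2\sum_{t\ge0}\big\|h(\lambda)(1-\mu\lambda)^t\big\|_\nu\Big\},\tag{9}$$
with equality if $M>K$.

(b) If $M=1$, then
$$\mu^\star=\begin{cases}2/\lambda_+,&\kappa\le2,\\[2pt]\big(\lambda_-+\lambda_+-\sqrt{2\lambda_-\lambda_+}\,\big)^{-1},&\kappa>2.\end{cases}$$

(c) In all dimensions, $\mu^\star>2/(\lambda_-+\lambda_+)$ if and only if $\kappa<3+2\sqrt2$.

(d) Let $M\ge2$. If $K=1$, then
$$\mu^\star>0\iff\kappa<\varphi^5=\frac{11+5\sqrt5}{2}.$$
For every $K$, we have $\mu^\star>0$ when $\kappa\le10.8$, and $\mu^\star=0$ when $\kappa\ge\varphi^5$. When $\kappa>\varphi^5$, we have $\gamma(\mu)>1$ for every step-size.

*Proof.* **(a)** The first two relations in (7) give $\|G_0y\|\le\|1-\mu\tilde\lambda\|_\nu$. The third bounds the remaining terms of (6). Since $h$ vanishes at the endpoints, the expression in (9) does not decrease when all endpoint mass is moved to the endpoint with the larger $|1-\mu\tilde\lambda|$. If $M>K$, the converse part of Lemma 2 then gives equality.

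**(b)** We show that $\gamma\ge1$ if and only if
$$\alpha<0<\beta\quad\text{and}\quad\alpha^2+\beta^2\ge1 .\tag{10}$$

Assume (10). Choose $a>0>c$ with $a+c=\alpha+\beta$ and $ac=\alpha\beta/2$, so that $a+|c|=\sqrt{\alpha^2+\beta^2}$. The matrix
$$\begin{pmatrix}a&\sqrt{a|c|}\\\sqrt{a|c|}&c\end{pmatrix}\tag{11}$$
has eigenvalues $\alpha,\beta$. Use it as $B$ on one common and one node-specific coordinate, with $\beta I$ elsewhere. The sum in (6) is then $a/(1-|c|)\ge1$.

Now assume that (10) fails. Then any two numbers in $[\alpha,\beta]$ with nonpositive product have squares summing to less than one. This property and the sum in (6) are unaffected by reversing the signs of $B$ and of the interval. We may therefore take $B_{11}=a\ge0$ and, after a change of basis, $B_{22}=\mathrm{diag}\{c_i\}$. With $g=B_{21}$, the sum in (6) is at most
$$a+\sum_i\frac{|g_i|^2}{1-|c_i|}.$$
By a Schur complement, this is below one if $\hat B<I$, where $\hat B$ is $B$ with each $c_i$ replaced by $|c_i|$.

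Let $Y$ be the span of the coordinates with $c_i<0$. If $Y=\{0\}$, then $\hat B=B<I$. Otherwise, every vector lies in a plane spanned by a unit vector of $Y^\perp$ and one of $Y$. The compressions of $B$ and $\hat B$ to this plane are
$$X=\begin{pmatrix}a'&g'\\\bar g'&c'\end{pmatrix},\qquad\hat X=\begin{pmatrix}a'&g'\\\bar g'&-c'\end{pmatrix},\qquad c'<0,$$
and the eigenvalues of $X$ lie in $[\alpha,\beta]$. If $a'\ge0$, then $\det X\le0$, so the common Frobenius norm of $X$ and $\hat X$ is below one. If $a'<0$, replacing $a'$ by $-a'$ increases $\hat X$ to a matrix unitarily similar to $-X$. In both cases $\hat X<I$, and hence $\gamma<1$.

It remains to solve (10). Its first part says $1/\lambda_+<\mu<1/\lambda_-$. The equation $\alpha^2+\beta^2=1$ has the roots $\mu=(\lambda_-+\lambda_+\pm\sqrt{2\lambda_-\lambda_+})^{-1}$. The smaller root is below $1/\lambda_+$. The larger is at least $1/\lambda_-$ if $\kappa\le2$. If $\kappa>2$, it lies in $(1/\lambda_+,2/\lambda_+)$, and $2/\lambda_+<1/\lambda_-$. This proves (b).

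**(c)** At $\mu=2/(\lambda_-+\lambda_+)$, we have $\beta=-\alpha=b=(\kappa-1)/(\kappa+1)$. If $\sqrt2\,b<1$, then $\|W_n\mathcal B\|_\infty\le\sqrt2\,b$ gives uniform stability. Otherwise (11) gives $\gamma\ge1$. The inequality $\sqrt2\,b<1$ is equivalent to $\kappa<3+2\sqrt2$.

**(d)** Define
$$\Delta(H,y)=\int_0^\infty\|H_{12}e^{-\tau H_{22}}H_{21}y\|\,d\tau-y^*H_{11}y,$$
and let $\Delta$ be its maximum over $H\in\mathcal H$ and $\|y\|=1$. We have
$$\frac{\sum_t\|G_ty\|-1}{\mu}=\frac{\|y-\mu H_{11}y\|-1}{\mu}+\mu\sum_{t\ge0}\|H_{12}(I-\mu H_{22})^tH_{21}y\| .$$
As $\mu\to0$, this tends to $\Delta(H,y)$ uniformly in $(H,y)$, because $(I-\mu H_{22})^{\lfloor\tau/\mu\rfloor}\to e^{-\tau H_{22}}$ uniformly in $H$ under a common exponential bound. By Lemma 1(a), $(\gamma(\mu)-1)/\mu$ decreases to $\Delta$. Hence $\mu^\star>0$ if and only if $\Delta<0$, and $\Delta>0$ implies $\gamma(\mu)>1$ for all $\mu$.

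Scale so that $\lambda_-=1$, and write $l=\kappa-1$ and $x=\lambda-1\in[0,l]$. Then $h=x(l-x)$ and $\tilde\lambda=1+l-x$. Lemma 2 gives
$$\Delta(H,y)\le F-1-q,\qquad F=\int_0^\infty\|he^{-\tau\lambda}\|_\nu\,d\tau,\qquad q=\int(l-x)\,d\nu .\tag{12}$$
If $F^2\le Jq$ for all $\nu\in\mathcal P_K$, with a constant $J<4$, then $\Delta\le\max_q(\sqrt{Jq}-1-q)=J/4-1<0$.

*The case $K=1$.* Let the interior atom be at $x$, with mass $\nu_1$. Then $F=\sqrt{\nu_1}\,x(l-x)/(1+x)$ and $q\ge\nu_1(l-x)$. We may take $J=\max_xx^2(l-x)/(1+x)^2$, and $J<4$ holds exactly when
$$\kappa<\min_{x>0}\big\{1+x+4(1+1/x)^2\big\}.$$
The derivative of the bracket is $(x+2)(x^2-2x-4)/x^3$. The minimum is therefore at $x_0=1+\sqrt5=2\varphi$. Since $1+x_0=\varphi^3$, its value is $\varphi^3+\varphi^4=\varphi^5$.

*The case $\kappa\ge\varphi^5$.* Here $l-x_0\ge\varphi^4>1$. Put mass $1/(l-x_0)$ at $x=x_0$ and the rest at $x=l$, so that $q=1$. Since $M\ge2$, Lemma 2 gives equality in (12) for some $(H,y)$. Thus
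$$\Delta\ge2\varphi^{-2}\sqrt{l-x_0}-2\ge0,$$
and the last inequality is strict if $\kappa>\varphi^5$.

*The case $\kappa\le10.8$.* Let $w(\tau)=e^{-4\tau}$ for $\tau\le1$ and $w(\tau)=e^{-2-2\tau}$ for $\tau>1$. Its integral is $(1+e^{-4})/4$. The Cauchy–Schwarz inequality gives
$$F^2\le\frac{1+e^{-4}}4\int_{x>0}(l-x)^2k(x)\,d\nu,\qquad k(x)=x^2\int_0^\infty\frac{e^{-2(1+x)\tau}}{w(\tau)}\,d\tau .\tag{13}$$
With $s=x-1$, and by continuity at $s=0$,
$$k(x)=\frac{x^2(1-e^{-2s})}{2s}+\frac{xe^{-2s}}2=\frac x2+\frac{x}{s+s\coth s}.$$
We claim that $(9.8-x)k(x)\le15.6$ for $0<x\le9.8$. For $x\le2$, the bound $s\coth s\ge1$ gives $k(x)\le1+x/2$, and $(9.8-x)(1+x/2)$ increases to $15.6$ on $[0,2]$. For $x\ge2$, the bound $s\coth s\ge s$ gives $k(x)\le x^2/(2(x-1))$, and
$$31.2(x-1)-x^2(9.8-x)=(x-2)\big((x-3.9)^2+0.39\big)\ge0 .$$
This proves the claim. By (13), we may take $J=3.9(1+e^{-4})<4$. ∎

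### B. Mean weight behavior under nearly balanced combination matrices

When $M\ge2$ and $\kappa$ is large, Theorem 2 shows that the sequence $A_n$ must be restricted. Call it *$\Gamma$-balanced* if there are positive vectors $\pi_n$ with
$$A_n\pi_n=\pi_{n-1},\qquad\pi_{k,n}\le\Gamma\pi_{k,m}\quad\text{for all }k,m,n .$$
The entry $\pi_{k,n}$ measures the influence of agent $k$ at time $n$. Only its variation in time is constrained. Every doubly stochastic sequence is $1$-balanced, and so is every fixed irreducible left-stochastic matrix.

**Theorem 3 (Stability in the mean for balanced sequences).**

(a) A network with a $\Gamma$-balanced sequence is stable in the mean if
$$(\lambda_+-\lambda_-)^2\big(\Gamma^{1/4}-\Gamma^{-1/4}\big)^2<4\lambda_-\lambda_+(2-\mu\lambda_-)(2-\mu\lambda_+).\tag{14}$$
For $\Gamma=1$, this is the whole range (2). For $\mu\le1/\lambda_+$, it holds whenever $\Gamma\le1+4/\sqrt\kappa$.

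(b) There are absolute constants $c_0,\kappa_0$ with the following property. If $M\ge2$, $\kappa\ge\kappa_0$ and $\mu\le1/\lambda_+$, some three-agent network with a $(1+c_0/\sqrt\kappa)$-balanced sequence diverges.

The case $\Gamma=1$ contains Theorems 1 and 2 of [1]. Part (b) uses the following lemma, proved in Appendix C.

**Lemma 3.** Let $M=2$ and $K=1$. There are positive constants $c_1,c_2,\varepsilon_0$ and $\rho_0<1$ with the following property. For each $\varepsilon\in(0,\varepsilon_0)$, there are orthogonal projectors $\Pi_1,\Pi_2,\Pi_3$ and left-stochastic $3\times3$ matrices $A^\pm$, with combination operators $W^\pm$, such that:

- the sequence alternating between $A^+$ and $A^-$ is $(1+c_1\varepsilon)$-balanced;
- for $0\le\rho\le\rho_0$ and $\mathcal C=\mathrm{diag}\{\Pi_k+\rho(I-\Pi_k)\}$, the matrix $W^-\mathcal CW^+\mathcal C$ has a real eigenvalue that is at least $1+c_2\varepsilon^2$.

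*Proof of Theorem 3.* **(a)** Put $p_k=(\sup_n\pi_{k,n}\cdot\inf_n\pi_{k,n})^{1/2}$. Along (5), consider
$$V_n=\sum_k\big(\pi_{k,n}\|u_{k,n}\|^2+p_k\|\xi_{k,n}\|^2\big).$$
Jensen's inequality and $A_n\pi_n=\pi_{n-1}$ give $\sum_k\pi_{k,n}\|u_{k,n}\|^2\le\sum_k\pi_{k,n-1}\|\hat u_{k,n}\|^2$. Hence $V_n\le\theta^2V_{n-1}$ as soon as $\|Z^{1/2}BZ^{-1/2}\|\le\theta$ for all $B=I-\mu H_k$ and $Z=\pi_{k,n-1}P+p_kP_\perp$. Each such $Z$ has condition number at most $\Gamma^{1/2}$.

Write $B=\frac{\beta+\alpha}2I+\frac{\beta-\alpha}2U$, with $U$ a Hermitian contraction. By convexity, it suffices to treat $U^2=I$. Then $T=Z^{1/2}UZ^{-1/2}$ is an involution of norm at most $\Gamma^{1/4}$. Split the space into the $+1$ eigenspace of $T$ and its orthogonal complement, and take a singular value decomposition of the off-diagonal block. This shows that $T$ is unitarily similar to a direct sum of scalars $\pm1$ and blocks $\left(\begin{smallmatrix}1&z\\0&-1\end{smallmatrix}\right)$ with $z\ge0$.

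The norm $\sigma$ of such a block satisfies $z=\sigma-\sigma^{-1}$, so $z\le\omega:=\Gamma^{1/4}-\Gamma^{-1/4}$. We may therefore take
$$\theta=\|X\|,\qquad X=\begin{pmatrix}\beta&(\beta-\alpha)\omega/2\\0&\alpha\end{pmatrix}.\tag{15}$$
Since $|\det X|<1$, we have $\theta<1$ exactly when
$$\det(I-X^*X)=(1-\alpha^2)(1-\beta^2)-(\beta-\alpha)^2\omega^2/4>0 .$$
This is (14). Thus (4) holds with $C^2=\Gamma\sum_kp_k/\min_kp_k$. The last assertion follows from $\omega\le(\Gamma-1)/2$.

**(b)** It suffices to treat $M=2$ and $K=1$, since further coordinates can be left uncoupled. Take $H_k=\lambda_-\Pi_k+\lambda_+(I-\Pi_k)$ and
$$j=\Big\lceil\frac{\ln(1/\rho_0)}{\mu(\lambda_+-\lambda_-)}\Big\rceil .$$
Use $A^+$ and $A^-$ alternately at the multiples of $j$, and $A_n=I$ otherwise. This sequence is $(1+c_1\varepsilon)$-balanced.

Since $0\le\alpha/\beta\le e^{-\mu(\lambda_+-\lambda_-)}$, we have $\rho:=(\alpha/\beta)^j\le\rho_0$ and $\Phi(2j,0)=\beta^{2j}W^-\mathcal CW^+\mathcal C$. For $\kappa\ge2$, we also have $\beta^{2j}\ge1-2j\mu\lambda_-\ge1-c_3/\kappa$, with an absolute constant $c_3$. Choose $\varepsilon^2=2c_3/(c_2\kappa)$. For large $\kappa$, the spectral radius is at least $(1-c_3/\kappa)(1+2c_3/\kappa)>1$. ∎

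### C. Mean-square error behavior

Suppose that the regressors have finite fourth moments. Let $\chi$ and $\sigma^2$ bound $\|\mathbb E(x_{k,n}^*x_{k,n}-R_k)^2\|$ and $\sigma_{z,k}^2\,\mathrm{tr}R_k$, respectively, for all $k$.

**Theorem 4 (Mean-square stability).** Let Assumption 1 and (4) hold, and put $\vartheta=2\mu^2C^2/(1-\theta^2)$. If $\vartheta\chi<1$, then
$$\limsup_{n\to\infty}\max_k\mathbb E\|v_{k,n}\|^2\le\frac{C^2\|r\|_\infty^2(1-\theta)^{-2}+\vartheta\sigma^2}{1-\vartheta\chi}.\tag{16}$$
Suppose that the stability condition of Theorem 1 or of Theorem 3(a) holds at some $\mu_0$. Then $\vartheta$ can be taken to be $O(\mu)$ as $\mu\to0$. The network is thus mean-square stable for small $\mu$, with steady-state mean-square deviation $O(\mu)$ if $\eta=0$. In the setting of Theorem 1, the constants depend neither on $N$ nor on the sequence $A_n$.

*Proof.* By (3),
$$v_n-\mathbb Ev_n=-\mu\sum_{j=1}^n\Phi(n,j)W_js_j .$$
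Given the past, the vectors $s_{\ell,j}$, $1\le\ell\le N$, are independent and centered. They are therefore uncorrelated across $(\ell,j)$. Moreover, $\mathbb E\|s_{\ell,j}\|^2\le\chi m_{j-1}+\sigma^2$, where now $m_n=\max_k\mathbb E\|v_{k,n}\|^2$.

Every block matrix satisfies $\sum_\ell\|X_{k\ell}\|^2\le\|X\|_\infty^2$. To see this, choose unit vectors $y_\ell$ attaining the norms of the blocks, and average $\|\sum_\ell\pm X_{k\ell}y_\ell\|^2$ over all signs. Consequently,
$$m_n\le\|\mathbb Ev_n\|_\infty^2+2\mu^2C^2\sum_{j=1}^n\theta^{2(n-j)}(\chi m_{j-1}+\sigma^2).$$
Also, $\|\mathbb Ev_n\|_\infty\le C\theta^n\|v_0\|_\infty+C\|r\|_\infty/(1-\theta)$. If $\vartheta\chi<1$, induction shows that $m_n$ is bounded, and taking upper limits gives (16).

Let $\mu=s\mu_0$ with $0<s\le1$, and let the subscript $0$ mark the constants and the matrix $\mathcal B$ at $\mu_0$. It suffices to obtain (4) with a fixed $C$ and $\theta=1-s(1-\theta_0)$. In Theorem 3(a), this follows because the matrix in (15) is affine in $\mu$ and equals $I$ at $\mu=0$.

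In Theorem 1, define
$$|v|=\sup\ \theta_0^{-n}\|W_n\mathcal B_0\cdots W_1\mathcal B_0Wv\|_\infty ,$$
where the supremum is over $n\ge0$ and all combination operators $W,W_1,\dots,W_n$. These operators form a semigroup containing $I$. Hence
$$\|v\|_\infty\le|v|\le\sqrt2\,C_0\|v\|_\infty,\qquad|Wv|\le|v|,\qquad|\mathcal B_0v|\le\theta_0|v| .$$
The claim follows from $\mathcal B=(1-s)I+s\mathcal B_0$. ∎

Conversely, $\mathbb E\|v_n\|^2\ge\|\mathbb Ev_n\|^2$, so every divergent network above is also mean-square unstable. The thresholds of Theorems 2(d) and 3 therefore apply to the mean-square error at small step-sizes as well.

## V. Illustrative examples

The following examples are exact calculations.

**White inputs.** If $H_{12}=0$ for all $H\in\mathcal H$, then $G_t=0$ for $t\ge1$, and $\gamma\le b<1$. The whole range (2) remains valid for every left-stochastic sequence.

**One common coordinate.** Let $M=1$, $\lambda_-=1$ and $\lambda_+=8$. The limit in [1] is $1/4$. By Theorem 2(b), the exact limit for time-varying networks is $1/5$.

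**No safe step-size.** Let $M=2$ and $K=1$, and take
$$H=\begin{pmatrix}10&0&6\\0&1&0\\6&0&5\end{pmatrix},\qquad y=\tfrac13\,(1,\ \sqrt8)^\top .$$
The eigenvalues are $1,1,14$. Let $\mathcal H$ consist of the conjugates of $H$ by unitary maps of the common plane. By [1], every fixed doubly stochastic network of such agents is stable in the mean for $\mu<1/7$. However, $\|G_0y\|\ge1-2\mu$ and $\sum_{t\ge1}\|G_ty\|=12\mu/5$, so $\gamma\ge1+2\mu/5$. For each of these step-sizes, equal weights on some periodic sequence of connected undirected graphs lead to divergence.

## VI. Conclusion and perspectives

We characterized the step-sizes for which diffusion with a common latent subspace is uniformly stable over all left-stochastic sequences. The node-specific coordinates store past common estimates and feed them back, so the answer depends on the eigenvalue spread as well as on the largest eigenvalue. The range of [1] survives when the influence of each agent is constant in time.

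Some questions remain. For $M,K\ge2$, the critical spread is characterized by (6), but we have located its value only in $(10.8,\varphi^5]$. The networks that prove necessity in Theorem 1 may be large, and the limit for a prescribed $N$ is not determined. Neither the constant in Theorem 3(b) nor the step-size range in Theorem 4 is claimed to be optimal.

## Appendix A: Proof of Lemma 1

**(a)** For $0<s\le1$, we have $I-s\mu H=(1-s)I+sB$. The binomial theorem gives
$$G_0(s\mu)=(1-s)I+sG_0(\mu),\qquad G_{t+1}(s\mu)=s\sum_{i\le t}\omega_{ti}\,G_{i+1}(\mu),$$
where $\omega_{ti}=\binom ti s^{i+1}(1-s)^{t-i}$. For each $i$, these nonnegative weights sum to one over $t\ge i$. Hence the map associated with $s\mu$ sends a disk $D$ into $(1-s)D+s\mathcal G(D)$, and
$$\gamma(s\mu)\le1-s+s\gamma(\mu).$$
This is the stated monotonicity. The set $\{\mu:\gamma(\mu)<1\}$ is open, by continuity of $\mathcal G(D)$ in $\mu$ for a fixed $D$.

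**(b)** We use the resolvent argument of Krein–Rutman theory. Let $E$ be the Euclidean unit ball, and let $g>\gamma$. Choose $g'<g$ and a disk $D'$ with nonempty interior such that $\mathcal G(D')\subset g'D'$. Scale it so that $E\subset(1-g'/g)D'$.

The iteration $D\mapsto E+g^{-1}\mathcal G(D)$, started at $\{0\}$, increases and stays inside $D'$. Its limit satisfies
$$D_g=E+g^{-1}\mathcal G(D_g).\tag{17}$$
Let $r_g=\max_{u\in D_g}\|u\|$. Since $D_g/r_g\subset E$, comparing support functions in (17) gives $\mathcal G(D_g)\subset g(1-1/r_g)D_g$. Thus $\gamma\le g(1-1/r_g)$, and $r_g\to\infty$ as $g\downarrow\gamma$. By the Blaschke selection theorem, $D_g/r_g$ converges along a subsequence to a disk $D$ of radius one. Dividing (17) by $r_g$ and passing to the limit yields $\mathcal G(D)=\gamma D$.

**(c)** Let $\gamma_E$ be the right side of (6). The support function of $\mathcal G(E)$ at a unit vector $y$ is $\max_H\sum_t\|G_t(H)y\|$. By invariance, it does not depend on $y$. Hence $\mathcal G(E)=\gamma_EE$ and $\gamma\le\gamma_E$. If $\mathcal G(D)\subset gD$, with $D$ scaled to contain $E$, then $\gamma_E^nE\subset g^nD$ for all $n$. Therefore $g\ge\gamma_E$. ∎

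## Appendix B: Proof of Lemma 2

The matrix $h(H)$ is positive semidefinite. Its diagonal blocks give
$$H_{12}H_{21}\le h(H_{11}),\qquad H_{21}H_{12}\le h(H_{22}).\tag{18}$$
Let $c_i$ and $e_i$ be the eigenvalues and orthonormal eigenvectors of $H_{22}$. Put $a=y^*H_{11}y$, $g=H_{21}y$ and $g_i=e_i^*g$. If $c_i$ is an endpoint, (18) gives $H_{12}e_i=0$, so $g_i=0$. For the other indices, put $\nu_i=|g_i|^2/h(c_i)$.

Restrict $H-\lambda_-I\ge0$ and $\lambda_+I-H\ge0$ to the span of $y$ and these $e_i$. Their Schur complements show that
$$\nu_-=\frac{a-\lambda_--\sum_i\nu_i(\lambda_+-c_i)}{\lambda_+-\lambda_-},\qquad\nu_+=\frac{\lambda_+-a-\sum_i\nu_i(c_i-\lambda_-)}{\lambda_+-\lambda_-}$$
are nonnegative. Also, $\nu_-+\nu_++\sum_i\nu_i=1$. Let $\nu$ have mass $\nu_i$ at $c_i$ and mass $\nu_\pm$ at $\lambda_\pm$.

The definition of $\nu_-$ gives $\int\tilde\lambda\,d\nu=a$. Since $\|g\|^2=\int h\,d\nu$ and $h(\lambda)=h(\tilde\lambda)$, the first inequality of (18) gives
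$$\|H_{11}y\|^2\le(\lambda_-+\lambda_+)a-\lambda_-\lambda_+-\|g\|^2=\int\tilde\lambda^2d\nu .$$
The second gives
$$\|H_{12}f(H_{22})g\|^2\le\sum_ih(c_i)f(c_i)^2|g_i|^2=\|hf\|_\nu^2 .$$

For the converse, let $\nu$ have masses $\nu_1,\dots,\nu_j$ at interior points $c_1,\dots,c_j$, and mass $\nu_0$ at an endpoint $c_0$. Couple the $i$th common and the $i$th node-specific coordinate by
$$\begin{pmatrix}\tilde c_i&\sqrt{h(c_i)}\\\sqrt{h(c_i)}&c_i\end{pmatrix},$$
whose eigenvalues are $\lambda_\pm$. Let $H$ equal $\tilde c_0I$ on the remaining coordinates. Since $j<M$, we can take $y=(\sqrt{\nu_1},\dots,\sqrt{\nu_j},\sqrt{\nu_0},0,\dots,0)^\top$. All relations in (7) are then equalities. ∎

## Appendix C: Proof of Lemma 3

Denote the coordinates of an agent by $(y,f,\xi)$, the first two being common. Let $\Pi_1$ project onto the plane $\xi=y+f$. Let $\Pi_2$ and $\Pi_3$ project onto the lines through $(1,\delta,0)$ and $(1,-\delta,0)$. With $p_\pm=\frac12\mp\varepsilon$, set
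$$(A^+)^\top=\begin{pmatrix}0&0&1\\p_+&1-p_+&0\\p_+&1-p_+&0\end{pmatrix},\qquad(A^-)^\top=\begin{pmatrix}0&1&0\\p_-&0&1-p_-\\p_-&0&1-p_-\end{pmatrix}.$$

*Balance.* At $\varepsilon=0$, both matrices are doubly stochastic and $A^+A^-$ is irreducible. For small $\varepsilon$, the Perron vector $\pi$ of $A^+A^-$ and the vector $A^-\pi$ are therefore both $(1,1,1)^\top/3+O(\varepsilon)$. Alternating them proves the first assertion.

*A simple eigenvalue.* Put $T(\delta,\varepsilon,\rho)=W^-\mathcal CW^+\mathcal C$. At $\delta=0$, it fixes
$$v^0=\mathrm{col}\{(1,0,1),(1,0,0),(1,0,0)\}$$
for all $\varepsilon$ and $\rho$. At $\varepsilon=0$ and $|\rho|\le1$, all its factors are Euclidean contractions.

At the origin, $\mathcal C$ is an orthogonal projector. A fixed vector $v$ of $T$ keeps its norm under each factor, so $\mathcal Cv=v$ and $W^-W^+v=v$. By irreducibility, its common parts agree, and $\mathcal Cv=v$ then makes it a multiple of $v^0$. An eigenvalue of modulus one of a contraction is semisimple, so the eigenvalue $1$ is simple.

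It therefore extends to a real-analytic eigenvalue $\Lambda(\delta,\varepsilon,\rho)$ near the origin, with $\Lambda(0,\varepsilon,\rho)=1$ and $\Lambda(\delta,0,\rho)\le1$. In particular,
$$\partial_\delta\Lambda(0,0,\rho)=0 .\tag{19}$$

*The mixed derivative.* Set $\rho=0$, and follow the eigenvector $v^0+O(\delta)$ through one period, computing modulo $\delta^2$. Consider the state just before $W^\pm\mathcal C$ is applied. Agent 1 has $f_1=\pm\delta$, since it has just copied agent 2 or agent 3, respectively. Agents 2 and 3 have equal common parts. Define
$$d_\pm=y_2-y_1,\qquad e_\pm=(\xi_1-y_1-f_1)/3,$$
which are both $O(\delta)$. The projection at agent 1 adds $e_\pm(1,1,-1)$. The projections at agents 2 and 3 leave $y$ unchanged, because their $f$ is $O(\delta)$, and set $f=\delta$ and $f=-\delta$. Applying $W^\pm$ then gives
$$d_\mp=p_\pm(e_\pm-d_\pm),\qquad3e_\mp=2e_\pm-d_\pm\pm2\delta,\qquad\Lambda-1=d_++d_- .$$
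Adding the equations in pairs yields $e_++e_-=-(d_++d_-)$ and
$$2(d_++d_-)=\varepsilon\,[(d_+-d_-)-(e_+-e_-)] .$$
At $\varepsilon=0$, subtracting them yields $d_+-d_-=-(e_+-e_-)=2\delta/3$. The system for $(d_\pm,e_\pm)$ is thus nonsingular near $\varepsilon=0$, and
$$\partial_\delta\Lambda(0,\varepsilon,0)=\tfrac23\varepsilon+O(\varepsilon^2).$$

*Conclusion.* By continuity, $\partial_\varepsilon\partial_\delta\Lambda\ge1/2$ near the origin. With (19) and Taylor's theorem, this gives a constant $m>0$ such that
$$\Lambda(\delta,\varepsilon,\rho)\ge1+\tfrac12\delta\varepsilon-m\delta^2$$
for all small nonnegative $\delta,\varepsilon,\rho$. The choice $\delta=\varepsilon/(4m)$ gives $\Lambda\ge1+\varepsilon^2/(16m)$. ∎
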